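# Optimal Rates for Variance-Reduced Difference-of-Convex Algorithms: Every Exponent from 1/3 to 1/2 Occurs for Penalized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** DCA-PAGE solves finite-sum difference-of-convex programs with $\mathcal O(N+N^{1/2}\varepsilon^{-2})$ component gradients. We determine how far the exponent $1/2$ can be lowered when the $N$ losses are convex and $L$-smooth and the regularizer is a known, regular mixture of capped-$\ell_1$ penalties. Let $\Delta$ bound the initial suboptimality. For $J$ equal, evenly spaced kinks, the optimal complexity is $\Theta(\min\{(JN)^{1/3},N^{1/2}\}L\Delta\varepsilon^{-2})$. For an Ahlfors regular mixing measure of dimension $\alpha\in[0,1]$, it is $\Theta(N^{1/(3-\alpha)}L\Delta\varepsilon^{-2})$. Both rates are worst cases over the dimension and the two tuning parameters, for large $N$ and $L\Delta\varepsilon^{-2}\gtrsim N^{2/3}$. The lower bounds apply to all randomized algorithms, and hold even when every loss is a block of least squares. For SCAD with concavity parameter $\gamma\in[L/N,cL]$ and small $\varepsilon$, the optimal complexity is $\Theta(\sqrt{NL\gamma}\,\Delta\varepsilon^{-2})$. Under average smoothness alone, the exponent $1/2$ cannot be improved for any of these penalties.

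## I. INTRODUCTION

We consider the penalized finite sum

$$\min_{x\in\mathbb R^d}F(x)=f(x)+r(x),\qquad f=\frac1N\sum_{i=1}^Nf_i,\qquad r(x)=\lambda\theta\sum_{j=1}^d\varphi(x_j/\theta),\tag{P}$$

where the $f_i$ are convex, $\lambda,\theta>0$ are tuning parameters, and

$$\varphi(x)=\int\min\{|x|,s\}\,d\mu(s)$$

for a probability measure $\mu$ on $[1,4]$. A point mass gives capped-$\ell_1$ [2]. The uniform measure on $[1,a]$ gives SCAD [3], whose customary parameter is $a=3.7$. The regularizer is a difference of convex (DC) functions: $r=r_1-r_2$ with $r_1=\lambda\|\cdot\|_1$.

Nguyen, Yurtsever, Sra and Toh [1] cite these two penalties to motivate DCA-PAGE, which combines the DC algorithm (DCA) with the PAGE estimator [4]. Their bound $\mathcal O(N+N^{1/2}\varepsilon^{-2})$ equals the optimal rate for smooth nonconvex sums. That comparison does not settle (P). The smooth lower bounds hide the nonconvexity in the losses, whereas in (P) it lies in a separable function that the algorithm knows completely. We show that the optimal rate for (P) depends on the geometry of $\mu$.

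### A. Contributions

- **Upper bounds.** For convex, individually smooth losses, we give a nested DCA whose complexity is governed by a covering number of the support of $\mu$ (Theorem 6). For smooth $r_2$, we retune DCA-PAGE itself (Theorem 7).
- **Lower bounds.** We bound every randomized algorithm from below in terms of the concentration of $\mu$ (Theorem 8). The result holds for least-squares losses, and for both the critical distance and the gap function.
- **Optimal rates.** The bounds match for regular measures (Table I), and every exponent in $[1/3,1/2]$ occurs.
- **Average smoothness.** Under the weaker smoothness assumption used in [1], the factor $N^{1/2}$ is necessary for every $\mu$ (Theorem 9).

**TABLE I.** Optimal complexity in units of $L\Delta\varepsilon^{-2}$, for large $N$ and small $\varepsilon$. See Theorem 9 and Corollary 10 for the conditions.

| Penalty | Smoothness | Complexity |
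|---|---|---|
| $J$ equal, evenly spaced kinks | individual | $\Theta(\min\{(JN)^{1/3},N^{1/2}\})$ |
| $\alpha$-regular $\mu$ | individual | $\Theta(N^{1/(3-\alpha)})$ |
| SCAD, $\lambda/\theta=\gamma\in[L/N,cL]$ | individual | $\Theta((N\gamma/L)^{1/2})$ |
| any $\mu$ | average | $\Omega(N^{1/2})$ |

### B. Related Work

Xu, Jin and Yang [5] obtain the $N^{1/2}$ rate with nonconvex proximal steps. For smooth nonconvex sums, lower bounds appear in [6], [7]. Peng, Tang and Jia [8] recently proved $\Omega(N+N^{1/2}L\Delta\varepsilon^{-2})$ for individually smooth components and all randomized algorithms. Their losses are neither convex nor quadratic.

Like [8], we spread a weak signal over many components, and like [9], we arrange the signals in a chain. A known separable penalty rules out the usual random rotation, so we plant sparse vectors in Gaussian matrices. The Gaussian conditioning step follows Simchowitz, El Alaoui and Recht [10], and the sparse vectors are the codewords of [11].

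Our algorithm uses nested variance reduction [12] and optimizes over linearizations of $r_2$, in the spirit of [13]. Lu [14] used the jumps of a thresholding map to count support changes, and Lemma 5 extends that idea. For $\gamma$-weakly convex components, Lan and Yang [15] obtain $\tilde{\mathcal O}((N\gamma+\sqrt{NL\gamma})\Delta\varepsilon^{-2})$. Theorem 7 adapts the Lyapunov argument of Condat and Richtárik [16] to a nonsmooth regularizer.

### C. Notations

The norm $\|\cdot\|$ is Euclidean or spectral. We assume $F(x^0)-\inf F\le\Delta$, and write $\Lambda=L\Delta/\varepsilon^2$ and $\gamma=\lambda/\theta$. The letters $c,C$ denote positive absolute constants. The map $\operatorname{clip}$ projects each coordinate onto $[0,1]$.

## II. PRELIMINARIES

**Assumption 1.** Every $f_i$ is convex and $L$-smooth.

A *least-squares instance* has $f_i(x)=\frac12\|X_ix-b_i\|^2$ for matrices $X_i$ and vectors $b_i$.

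We have $\partial\varphi(0)=[-1,1]$. For $x>0$, we have $\partial\varphi(x)=-\partial\varphi(-x)=[\mu((x,\infty)),\mu([x,\infty))]$. With this Clarke subdifferential, $\partial r=\partial r_1-\partial r_2$.

**Definition 2 (Moduli).** Let $\omega(\ell)=\sup_x\mu([x,x+\ell])$, and let $Z$ be the union of $\operatorname{supp}\mu$ and its reflection about $0$. Split a compact interval into $n$ equal closed cells and count those that meet $Z$. The largest count over all intervals is $\kappa(n)\in[1,n]$.

**Definition 3 (Measures of Criticality).** Let $\operatorname{crit}(x)=\operatorname{dist}(0,\nabla f(x)+\partial r(x))$ and

$$\operatorname{gap}(x)=\min_{w\in\partial r_2(x)}\max_{x'}\Big\{r_1(x)-r_1(x')-\langle\nabla f(x)-w,x'-x\rangle-\tfrac L2\|x'-x\|^2\Big\}.$$

Convexity of $r_1$ gives $\operatorname{gap}(x)\le\operatorname{crit}(x)^2/(2L)$. This is the gap of [17] for the decomposition (S) of [1]. The gap in [1] linearizes at the previous iterate instead. That version vanishes after any exact DCA step, so it admits no lower bound beyond $N$.

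**Definition 4 (Complexity).** An algorithm knows $r,x^0,L,\Delta,\varepsilon$ and has unlimited computation and memory. One call $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. The *optimal complexity* for $\mu$ is the least expected number of calls that guarantees $\mathbb E\operatorname{crit}(\hat x)\le\varepsilon$ for all $d,x^0,\lambda,\theta$ and all admissible losses.

## III. NESTED DCA ALGORITHM

Algorithm 1 corrects the gradient estimate on every dyadic time scale. Its update minimizes the DCA model over all affine minorants of $r_2$. This amounts to $d$ scalar problems, which we assume are solved exactly.

> **Algorithm 1: Nested DCA**
>
> **Input:** $x^0$ and integers $n,T\ge1$. Let $\kappa=\kappa(n)$, let $m$ be the largest power of two with $m\le n^2/\kappa$, and let $b_j=\lceil1224\,\kappa^{1/2}m^{1/4}2^{5j/4}\rceil$.
>
> **For** $t=0,\dots,T-1$:
> 1. If $t=0$ or $m$ divides $t-1$, set $g^t=\nabla f(x^t)$.
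> 2. Otherwise, let $2^j$ be the largest power of two dividing $t-1$, and say that $t$ has *level* $j$. Draw a multiset $I$ of $b_j$ independent uniform indices and set
> $$g^t=g^{t-2^j}+\frac1{b_j}\sum_{i\in I}\big(\nabla f_i(x^t)-\nabla f_i(x^{t-2^j})\big).$$
> 3. Take $x^{t+1}\in\arg\min_x\ \langle g^t,x\rangle+r(x)+L\|x-x^t\|^2$.
>
> **Output:** $\hat x$, uniform on $x^1,\dots,x^T$.

## IV. CONVERGENCE ANALYSIS

For Algorithm 1, put $s^t=x^{t+1}-x^t$ and $\xi^{t+1}=-g^t-2Ls^t\in\partial r(x^{t+1})$. The next lemma limits the concavity that the iterates can encounter in a given number of steps.

**Lemma 5.** If $1\le t'<t\le t'+m$, then

$$-\langle\xi^t-\xi^{t'},x^t-x^{t'}\rangle\le6L\sqrt{\kappa(t-t')}\sum_{u=t'}^{t-1}\|s^u\|^2.$$

### A. General Penalties

**Theorem 6.** Under Assumption 1, for every $n$, Algorithm 1 with $T=\lceil146\Lambda\rceil$ achieves $\mathbb E\operatorname{crit}(\hat x)^2\le\varepsilon^2$. Its number of calls is

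$$\mathcal O\Big(N+\Big(n+\frac{N\kappa(n)}{n^2}\Big)\Lambda\Big).$$

### B. Smooth Concave Part

**Theorem 7.** Suppose Assumption 1 holds and $r_2$ is $\gamma$-smooth, where $L/N\le\gamma\le L$. Run DCA-PAGE [1] with $G=\frac\rho2\|\cdot\|^2$, $h_i=G-f_i$ and

$$\rho=512\sqrt{NL\gamma},\qquad b=N,\qquad b'=1,\qquad 1/p_t=\min\{N,1+t/2\}.$$

It achieves $\mathbb E\operatorname{crit}(\hat x)^2\le\varepsilon^2$ with $\mathcal O(N\log(2N)+\sqrt{NL\gamma}\,\Delta\varepsilon^{-2})$ expected calls.

## V. LOWER BOUNDS

### A. Individual Smoothness

**Theorem 8.** There is an absolute constant $c>0$ with the following property. Let $n\ge1$ be a real number with

$$n^3\omega(1/n)\le cN\qquad\text{and}\qquad n\Lambda\ge N/c.$$

Then there are $d,x^0,\lambda,\theta$, with $\lambda/\theta=Ln^2/N$, such that every randomized algorithm making at most $cn\Lambda$ calls fails on some least-squares instance satisfying Assumption 1. Specifically, with probability at least $3/4$,

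$$\operatorname{gap}(\hat x)\ge8\varepsilon^2/L,\qquad\text{and hence}\qquad\operatorname{crit}(\hat x)\ge4\varepsilon.$$

The proof has three parts. A chain of sparse vectors, masked by Gaussian noise, can only be discovered in order. A point that misses the last vector is far from critical. Finally, shifted copies of the penalty cancel the curvature needed to make the noisy components convex. The modulus $\omega$ controls the accuracy of this cancellation.

### B. Average Smoothness

**Theorem 9.** Replace Assumption 1 by

$$\frac1N\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L^2\|x-x'\|^2\quad\text{for all }x,x'.$$

For every $\mu$ and $\Lambda\ge CN^{1/2}$, there are $d,x^0,\lambda,\theta$ for which the following holds. Every randomized algorithm making at most $cN^{1/2}\Lambda$ calls has $\operatorname{crit}(\hat x)\ge4\varepsilon$ with probability at least $3/4$ on some such least-squares instance.

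Both theorems extend to expected numbers of calls. Stopping an algorithm at four times its worst-case expected count changes its output with probability at most $1/4$, which leaves $\mathbb E\operatorname{crit}(\hat x)\ge2\varepsilon$.

## VI. OPTIMAL RATES FOR SPECIFIC PENALTIES

Call $\mu$ *$\alpha$-regular* if, for some $A$,

$$\ell^\alpha/A\le\mu([x-\ell,x+\ell])\le A\ell^\alpha\qquad\text{for all }x\in\operatorname{supp}\mu,\ 0<\ell\le1.$$

Capped-$\ell_1$ is $0$-regular and SCAD is $1$-regular. For $0<\alpha<1$, the natural measure on the two-branch Cantor subset of $[1,2]$ with ratio $2^{-1/\alpha}$ is $\alpha$-regular [18].

**Corollary 10.** The following hold under Assumption 1, and also for its least-squares subclass. In (i)–(iii), assume $N\ge C$ and $\Lambda\ge CN^{2/3}$.

1. For every $\mu$, the optimal complexity lies between $cN^{1/3}\Lambda$ and $CN^{1/2}\Lambda$.
2. If $\mu$ is uniform on $\{1+j/J:0\le j<J\}$, it is $\Theta(\min\{(JN)^{1/3},N^{1/2}\}\Lambda)$.
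3. If $\mu$ is $\alpha$-regular, it is $\Theta(N^{1/(3-\alpha)}\Lambda)$. Here all constants may depend on $A$.
4. Consider SCAD with $2\le a\le4$ and a fixed ratio $\lambda/\theta=\gamma\in[L/N,cL]$. The optimal complexity is $\Theta(\sqrt{NL\gamma}\,\Delta\varepsilon^{-2})$ whenever this quantity is at least $CN\log(2N)$.

## VII. CONCLUSIONS AND FUTURE WORK

For convex, individually smooth losses and regular $\mu$, the optimal exponent of $N$ is set by the dimension of the set where the penalty bends. Quadratic losses already attain the worst case. Average smoothness removes this advantage.

Several cases remain open. Theorems 6 and 8 match when $\kappa(n)\omega(1/n)$ is bounded, and may differ for irregular measures. The hard instances use small tuning parameters, high dimension, and blocks $X_i$ of high rank. We do not determine the complexity of capped-$\ell_1$ at a fixed ratio $\lambda/\theta$, and we do not treat the online setting.

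# Appendix

## A. Proof of Lemma 5

Fix one coordinate, and let $q$ be the sum of its squared steps between times $t'$ and $t$. Each visited value $x$, with its subgradient $\xi$, minimizes the scalar penalty plus $L(\cdot-x-\xi/(2L))^2$. Adding the optimality inequalities for two visited values $x<x'$ gives

$$\xi-\xi'\le2L(x'-x).$$

If $[x,x']$ misses $\theta Z$, the penalty is convex near this interval, so $\xi-\xi'\le0$.

Let $I$ be the interval between the initial and final values. Its length satisfies $s\le\sqrt{(t-t')q}$, and we may assume $s>0$. The visited values cut $I$ into pieces. Each piece is jumped over by some step, and the pieces assigned to one step have disjoint interiors. Hence their squared lengths sum to at most $q$.

Split $I$ into $n$ equal cells. At most $\kappa$ cells meet $\theta Z$. A piece that meets $\theta Z$ either lies inside one of these cells or contains one of their endpoints, and at most $4\kappa$ pieces do the latter. By Cauchy–Schwarz, the pieces meeting $\theta Z$ have total length at most $\kappa s/n+2\sqrt{\kappa q}$.

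Telescoping the subgradients across $I$, the coordinate contributes at most

$$2Ls\big(\kappa s/n+2\sqrt{\kappa q}\big)\le2Lq\Big(\frac{\kappa(t-t')}n+2\sqrt{\kappa(t-t')}\Big).$$

Since $\kappa(t-t')\le n^2$, this is at most $6Lq\sqrt{\kappa(t-t')}$. Sum over the coordinates. ∎

## B. Proof of Theorem 6

Let $e^t=g^t-\nabla f(x^t)$ and $v^t=\nabla f(x^t)+\xi^t$, so that $\operatorname{crit}(x^t)\le\|v^t\|$. Put

$$S=L^2\sum_{t<T}\mathbb E\|s^t\|^2,\qquad E=\sum_{t<T}\mathbb E\|e^t\|^2,\qquad V=\sum_{t=1}^T\mathbb E\|v^t\|^2.$$

These are finite because the algorithm has finitely many outcomes. Comparing $x^{t+1}$ with $x^t$ in step 3 and using smoothness gives

$$F(x^{t+1})\le F(x^t)-\tfrac L4\|s^t\|^2+\|e^t\|^2/L.$$

Also $\|v^{t+1}\|\le3L\|s^t\|+\|e^t\|$. Therefore

$$S\le4L\Delta+4E,\qquad V\le18S+2E.\tag{1}$$

Let $t$ have level $j$. Put $t'=t-2^j$ and $q_t=\sum_{u=t'}^{t-1}\|s^u\|^2$. Cocoercivity, Lemma 5 and $\|x^t-x^{t'}\|^2\le2^jq_t$ yield

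$$\begin{aligned}\frac1N\sum_i\|\nabla f_i(x^t)-\nabla f_i(x^{t'})\|^2&\le L\langle v^t-v^{t'},x^t-x^{t'}\rangle-L\langle\xi^t-\xi^{t'},x^t-x^{t'}\rangle\\&\le\sqrt{\kappa2^j}\,\big(\|v^t\|^2+\|v^{t'}\|^2+7L^2q_t\big).\end{aligned}$$

The error $e^t$ equals $e^{t'}$ plus conditionally centered noise, whose variance is at most this bound divided by $b_j$. That noise enters only $e^t,\dots,e^{t+2^j-1}$. The windows $[t',t]$ of any one level are disjoint. Hence

$$E\le\sum_{2^j<m}\frac{2^j\sqrt{\kappa2^j}}{b_j}(V+7S)\le\frac6{1224}(100L\Delta+102E).$$

Thus $E\le L\Delta$, and (1) gives $V\le146L\Delta$. So $\mathbb E\operatorname{crit}(\hat x)^2\le V/T\le\varepsilon^2$.

The number of calls is at most

$$2N+(T-1)\Big(\frac Nm+\sum_{2^j<m}\frac{2b_j}{2^j}\Big)=\mathcal O\Big(N+\Lambda\Big(\frac Nm+\sqrt{\kappa m}\Big)\Big).$$

Finally, $n^2/(2\kappa)\le m\le n^2/\kappa$. ∎

## C. Proof of Theorem 7

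The iteration is

$$x^{t+1}=\operatorname{prox}_{r_1/\rho}\big(x^t-(g^t-\nabla r_2(x^t))/\rho\big),\qquad g^0=\nabla f(x^0).$$

With probability $p_t$, we refresh $g^{t+1}=\nabla f(x^{t+1})$. Otherwise $g^{t+1}=g^t+\delta$, where $\delta=\nabla f_i(x^{t+1})-\nabla f_i(x^t)$ for a uniform $i$.

Let $s_t=\rho(x^{t+1}-x^t)$, $e_t=g^t-\nabla f(x^t)$ and $U_t=\|e_t\|^2+\frac L\rho\|s_t\|^2$. Note that $\rho\ge512L$. Strong convexity of the subproblem and nonexpansiveness of the proximal map give

$$\rho F(x^{t+1})\le\rho F(x^t)-\tfrac12\|s_t\|^2+\|e_t\|^2,\tag{2}$$

$$\|s_{t+1}\|\le\|s_t-(g^{t+1}-g^t)\|+\tfrac\gamma\rho\|s_t\|.$$

Cocoercivity gives $\|s_t-\delta\|^2\le\|s_t\|^2-\frac\rho L\|\delta\|^2$. Without a refresh, we therefore have

$$\mathbb E_iU_{t+1}\le U_t+3L\gamma\rho^{-2}\|s_t\|^2.$$

With a refresh, $e_{t+1}=0$ and $\|s_{t+1}\|\le2\|s_t\|+\|e_t\|$, so $U_{t+1}\le(\|s_t\|^2+\|e_t\|^2)/64$.

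Set $1/p_{-1}=1/2$. Since $1/p_t\le\min\{N,1/p_{t-1}+1/2\}$, the two cases combine to

$$\frac{\mathbb E_tU_{t+1}}{p_t}\le\frac{U_t}{p_{t-1}}+\frac{\|s_t\|^2}{32}-\frac{31}{64}\|e_t\|^2.$$

By (2), the potential $\rho(F(x^t)-\inf F)+4U_t/p_{t-1}$ decreases in conditional expectation by at least $\frac38(\|s_t\|^2+\|e_t\|^2)$. Its initial value is at most $2\rho\Delta$, because $\|s_0\|^2\le2\rho\Delta$.

Since $\operatorname{crit}(x^{t+1})\le2\|s_t\|+\|e_t\|$, a uniformly chosen iterate has $\mathbb E\operatorname{crit}^2\le27\rho\Delta/T$. The expected number of calls is at most $N+\sum_{t<T}(Np_t+2)=\mathcal O(N\log(2N)+T)$. ∎

## D. A Hidden Chain

Fix $B=10^8$, $\beta=2\cdot10^5B$, and integers $M,T,k\ge1$. Divide $D=kB$ coordinates into $k$ sections of size $B$. A *codeword* is a vector in $\{0,1\}^D$ with exactly one $1$ in each section. Let $\mathcal K$ be the convex hull of the codewords, and let $\Sigma:\mathbb R^D\to\mathbb R^k$ sum each section.

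Draw independent uniform codewords $u_0,\dots,u_T$ and independent standard Gaussian $D\times D$ matrices $Z_{t,i}$. For $0\le t<T$ and $1\le i\le M$, put

$$A_{t,i}=u_{t+1}u_t^\top/k+\sigma Z_{t,i},\qquad\sigma=6\sqrt{M/D}.$$

For $y=(y_0,\dots,y_T)$ with $y_t\in\mathbb R^D$, define

$$\Psi_i(y)=\frac\beta2\sum_{t=0}^T\|\Sigma y_t-\mathbf 1\|^2-\langle u_0,y_0\rangle-\sum_{t<T}\langle y_{t+1},A_{t,i}y_t\rangle.$$

Let $\Psi$ and $A_t=u_{t+1}u_t^\top/k+W_t$ be the averages over $i$. The entries of $W_t$ are independent $\mathcal N(0,36/D)$.

As $k\to\infty$, with probability tending to one,

$$\|A_{t,i}\|\le19\sqrt M,\qquad\|A_t\|\le19,\qquad|\langle z',W_tz\rangle|\le k/100\quad(z,z'\in\mathcal K)\tag{3}$$

for all $t,i$. The first two bounds hold because a standard Gaussian $D\times D$ matrix has norm at most $3\sqrt D$ with probability tending to one. For the third, a fixed pair of codewords violates it with probability at most $2\exp(-kB/720000)$, and there are $B^{2k}$ pairs.

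**Lemma 11.** Let $m=\lceil M/B\rceil$. Suppose an algorithm knows $u_0$, and a query $(i,y)$ returns $A_{t,i}y_t$ and $A_{t,i}^\top y_{t+1}$ for all $t<T$. If it makes fewer than $Tm$ queries, its output satisfies

$$\langle u_T,y_T\rangle\le4\sqrt{k/B}\,\|y_T\|\tag{4}$$

with probability tending to one as $k\to\infty$, uniformly over algorithms.

*Proof.* Fix the algorithm's random seed, put $q=Tm$, and count the output as a final query. By Gram–Schmidt, we may assume that query $j$ consists of an index $i_j$ and a unit vector $e_t^j$ for each $t$. This vector is orthogonal to all earlier $e_t^{j'}$ with $i_{j'}=i_j$.

*Step 1: Gaussian observations.* Define the amplitudes $a_t^j=\langle u_t,e_t^j\rangle/(k\sigma)$, so that

$$(a_t^j)^2=\frac B{36M}\cdot\frac{\langle u_t,e_t^j\rangle^2}k\le\frac B{36M}.$$

Consider $A=A_{t,i_j}$. Let $P$ project off this component's earlier vectors of stage $t+1$. Let $P'$ project off its vectors of stage $t$, including $e_t^j$. The only new information in the reply is $PAe_t^j$ and $P'A^\top e_{t+1}^j$.

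These expose Gaussian coordinates of $Z_{t,i_j}$ that are orthogonal to each other and to all coordinates exposed earlier. Given the codewords and the past, the two vectors are therefore distributed as $\sigma P$ and $\sigma P'$ applied to

$$a_t^ju_{t+1}+\zeta,\qquad a_{t+1}^ju_t+\zeta',$$

where $\zeta,\zeta'$ are fresh standard Gaussian vectors. We may give the algorithm these observations instead.

*Step 2: Rounding.* Round every amplitude toward zero to a multiple of $1/k$. By the chain rule, the Kullback–Leibler divergence between the two joint laws of codewords and observations is at most $Tq/k$. By Pinsker's inequality, it suffices to study the rounded experiment. Its table of amplitudes takes at most $(2k\sqrt B+1)^{(T+1)q}$ values, which is polynomial in $k$.

*Step 3: The first violation.* Call $(j,t)$ a *violation* if $t\ge1$, $j\le tm$, and

$$\sum_{j'\le j,\ i_{j'}=i_j}\langle u_t,e_t^{j'}\rangle^2>16k/B.$$

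If there is no violation, (4) holds. Take a violation with minimal $j$, and sum the squared amplitudes with which $u_t$ was observed before query $j$:

- The amplitudes $a_{t+1}^{j'}$ contribute at most $16/36$, by minimality and summation over the $M$ components.
- The amplitudes $a_{t-1}^{j'}$ with $j'\le(t-1)m$ contribute at most $16/36$ for the same reason.
- At most $m-1$ other amplitudes $a_{t-1}^{j'}$ remain, and they contribute at most $1/36$.

The total, denoted $\bar a^2$, is at most $1$.

*Step 4: A fixed table.* Fix $(j,t)$ and a table for the first $j-1$ replies with $\bar a^2\le1$. Run the algorithm with these prescribed amplitudes, using the same codewords and noise vectors. This run agrees with the rounded run whenever the latter produces that table. By a union bound, it suffices to show that $(j,t)$ is a violation in the prescribed run with probability exponentially small in $k$.

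In the prescribed run, the observations of $u_t$ have the sufficient statistic $X=\bar au_t+\zeta$, and all other observations are independent of $(u_t,X)$. The sections of $u_t$ are independent under the posterior. Let $\bar u$ be the posterior mean.

In one section, the posterior weights are proportional to $Y_b=\exp(\bar aX_b-\bar a^2/2)$. If the true position is $1$, then $\mathbb EY_1\le e$ and $\mathbb EY_b^{-1}\le e$ for $b\ne1$. Independence and the arithmetic–harmonic mean inequality give

$$\mathbb E\|\bar u_{\rm sec}\|^2=\mathbb E\frac{Y_1}{\sum_bY_b}\le\frac{e^2}{B-1}\le\frac8B.$$

By Hoeffding's inequality, $\|\bar u\|^2\le9k/B$ except with probability $e^{-2k/B^2}$.

Given the observations, the vectors $e_t^{j'}$ with $j'\le j$ are fixed. For any fixed unit vector $e$, Hoeffding's inequality gives

$$\Pr(|\langle e,u_t-\bar u\rangle|>x)\le2e^{-x^2}.$$

So the projection of $u_t-\bar u$ onto the at most $q$ relevant vectors has squared norm at most $k/B$, except with probability $2qe^{-k/(Bq)}$. Outside these two events, the projection of $u_t$ has norm at most $4\sqrt{k/B}$, and there is no violation. ∎

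Call $\tau$ a *wall force* at $y$ if each coordinate satisfies $\tau_j=\Gamma_j(y_j-\operatorname{clip}y_j)$ for some $\Gamma_j\ge\beta$.

**Lemma 12.** Assume (3) and $\langle u_T,y_T\rangle\le\frac18\sqrt k\,\|y_T\|+\frac k8$. For every wall force $\tau$ at $y$, some stage $t$ has

$$\|\nabla_{y_t}\Psi(y)+\tau_t\|\ge\sqrt k/15.$$

*Proof.* Write $\nabla_{y_t}\Psi+\tau_t=P_t-I_t$, where

$$P_t=\tau_t+\beta\Sigma^\top(\Sigma y_t-\mathbf 1),\qquad I_t=A_{t-1}y_{t-1}+A_t^\top y_{t+1}.$$

For $t=0$, the first term of $I_t$ is $u_0$. For $t=T$, the second is absent.

A nonnegative vector with sum $s$ is within distance $|s-1|$ of the simplex. Applying this to each section of $\operatorname{clip}y_t$ gives, for every $z\in\mathcal K$,

$$\langle P_t,y_t-z\rangle\ge\beta\big(\|y_t-\operatorname{clip}y_t\|^2+\|\Sigma y_t-\mathbf 1\|^2\big)\ge\frac\beta{2B}\operatorname{dist}(y_t,\mathcal K)^2.\tag{5}$$

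Let $\Pi_t$ be the projection of $y_t$ onto $\mathcal K$, and let $\delta=\max_t\|y_t-\Pi_t\|$. Then $\|I_t\|\le38(\sqrt k+\delta)$.

Suppose $\delta\ge10^{-3}\sqrt k$. At a maximizing $t$, inequality (5) with $z=\Pi_t$ gives

$$\|P_t-I_t\|\ge10^5\delta-38(\sqrt k+\delta)\ge\sqrt k.$$

Otherwise, put $o_t=\langle u_t,\Pi_t\rangle/k\in[0,1]$, with $o_{-1}=1$ and $o_{T+1}=0$. The hypothesis gives $o_T<1/2$. Take the first $t$ with $o_t\le1/2$, and note that $\|u_t-y_t\|\le1.5\sqrt k$. Replacing every $y_s$ by $\Pi_s$ changes $\langle I_t,u_t-y_t\rangle$ by at most $0.095k$. By (3) and (5),

$$\langle P_t-I_t,y_t-u_t\rangle\ge k(o_{t-1}+o_{t+1})(1-o_t)-0.04k-0.095k\ge0.115k.$$

Divide by $1.5\sqrt k$. ∎

## E. A Flat Potential Built from the Penalty

Let $0<\gamma\le1/5000$ and $0<\ell\le1/40$ satisfy $\gamma\omega(\ell)\le\ell/2$. Let $K=\lceil\ell^{-2}\rceil$. Define

$$\Xi(w)=\{\xi:\xi\in\partial\varphi(w-\gamma\xi)\}\subset[-1,1].$$

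This set is nonempty, because $\frac12(z-w)^2+\gamma\varphi(z)$ has a minimizer.

We use $10001K$ affine functions $w_l(y)=h_ly+b_l$ of a scalar $y$:

- $K$ *window* functions $y/10+3/5+4l/K$, for $l=1,\dots,K$;
- $5000K$ copies of the *wall* function $\gamma+y/5000$;
- $5000K$ copies of the *wall* function $\gamma+(1-y)/5000$.

Note that $\sum_lh_l^2\le K$.

**Lemma 13.** There is $c_0\in[0,1]$ such that $Q(y)=y^2/800-c_0y/10$ has the following property. For all real $y,\delta_l$ and all $\xi_l\in\Xi(w_l(y)+\delta_l)$, there is $\Gamma'\ge1/800$ with

$$\Big|Q'(y)+\frac1K\sum_lh_l\xi_l-\Gamma'(y-\operatorname{clip}y)\Big|\le\ell+\frac1{\gamma K}\sum_l|\delta_l|.$$

*Proof.* For $|w|<1-\gamma$, the only element of $\Xi(w)$ is the projection of $w/\gamma$ onto $[-1,1]$. For $w>4+\gamma$, it is $0$.

Let $w,w'>\gamma$, $\xi\in\Xi(w)$ and $\xi'\in\Xi(w')$. Then $z=w-\gamma\xi$ and $z'=w'-\gamma\xi'$ are positive. Covering the interval between them by intervals of length $\ell$ gives $\gamma|\xi-\xi'|\le(\ell+|z-z'|)/2$. It follows that

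$$\gamma|\xi-\xi'|\le\ell+|w-w'|,\qquad\text{and}\qquad w'\ge w+\ell\ \Rightarrow\ \xi'\le\xi.\tag{6}$$

For the second statement, $z'\le z$ would force $w'-w\le\ell/2$. So $z'>z$, and $\partial\varphi$ is nonincreasing on $(0,\infty)$.

*Window terms.* For $w>\gamma$, let $\chi(w)=\sup\bigcup_{w'\ge w}\Xi(w')$. This function is nonincreasing, equals $1$ on $(\gamma,1-\gamma)$, and vanishes beyond $4+\gamma$. Put $c_0=\frac14\int_{3/5}^{23/5}\chi$. For $|v|\le1/4$,

$$\frac14\int_{3/5+v}^{23/5+v}\chi=c_0-\frac v4.$$

The corresponding $K$-term Riemann sum has error at most $1/K$.

Let $y\in[-1,2]$, so that $w_l\ge1/2$ for the window terms. If $|\delta_l|\le\ell$, then (6) gives

$$\chi(w_l+2\ell)\le\xi_l\le\chi(w_l-\ell).$$

If $|\delta_l|>\ell$, then $\xi_l$ is within $2|\delta_l|/\gamma$ of an element of $\Xi(w_l)$, which satisfies the same two inequalities. This follows from (6) when $w_l+\delta_l>\gamma$. In the other case it follows from $|\delta_l|\ge0.4$.

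Consequently, the mean $\bar\xi$ of the window terms satisfies

$$\Big|\bar\xi-c_0+\frac y{40}\Big|\le\frac\ell2+\frac1K+\frac2{\gamma K}\sum_{\rm window}|\delta_l|.$$

The window contribution $\bar\xi/10$ therefore cancels $Q'(y)$ on $[-1,2]$, within the allowed error. For every $y$, we also have $|\bar\xi-c_0|/10\le1/5$.

*Wall terms.* For $|y|\le2000$, both wall functions have absolute value below $1/2$. When all $\delta_l=0$, their total contribution has the sign of $y-\operatorname{clip}y$ and magnitude

$$\min\Big\{2,\frac{|y-\operatorname{clip}y|}{5000\gamma}\Big\}\ge\min\{2,|y-\operatorname{clip}y|\}.$$

A perturbation $\delta_l$ changes $\xi_l$ by at most $|\delta_l|/\gamma$. This follows from the projection formula if $|w_l+\delta_l|<1-\gamma$, and from $|\delta_l|\ge0.4$ otherwise. These changes are within the allowed error.

This proves the claim on $[-1,2]$. Elsewhere in $[-2000,2000]$, the unperturbed wall contribution has magnitude at least $1$. It dominates $(\bar\xi-c_0)/10$, and the remaining term $y/400$ has the correct sign. For $|y|>2000$, all terms other than $y/400$ total at most $2.2\le|y|/800$ in magnitude. ∎

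## F. Proof of Theorem 8

We first normalize $L=3$ and $\theta=1$. Set

$$\gamma=\frac{3n^2}N,\qquad R=\lceil1/\gamma\rceil,\qquad M=\lfloor N/R\rfloor,$$

$$\Gamma=800(\beta B+38)\sqrt M,\qquad\ell=\frac1{60\Gamma\sqrt B}.$$

Since $\omega(1/n)\ge1/(4n)$, a small $c$ ensures $\gamma\le1/5000$. Then $R\le N$, $3n^2/4\le M\le3n^2$ and $N/M\le2R\le4/\gamma$. Also $1/(Cn)\le\ell\le1/n$, so

$$\gamma\omega(\ell)\le3n^2\omega(1/n)/N\le3c/n\le\ell/2$$

for small $c$. Thus Lemma 13 applies.

**One block.** Represent each coordinate $y_j$ of the chain by a variable $x_j=\sqrt Ky_j$ and auxiliary variables $z_{jl}$. Define

$$\begin{aligned}\hat F={}&\frac12\sum_{j,l}\big(z_{jl}-w_l(y_j)\big)^2+\gamma K\Big[\sum_jQ(y_j)+\frac{\Psi(y)}\Gamma\Big]\\&+\gamma\sum_j\Big[\varphi(x_j)+\sum_l\varphi(z_{jl})\Big].\end{aligned}\tag{7}$$

Start at $y=0$, with each $z_{jl}$ minimizing $\frac12(z-b_l)^2+\gamma\varphi(z)$. Assume (3), and put $\eta=\gamma\sqrt{Kk}/\Gamma$.

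**Criticality.** Let $v\in\partial\hat F$, with entries $v_{j0}$ for $x_j$ and $v_{jl}$ for $z_{jl}$. Let $\xi_{j0},\xi_{jl}$ be the corresponding subgradients of $\varphi$. Then

$$v_{jl}=z_{jl}-w_l(y_j)+\gamma\xi_{jl},$$

so $\xi_{jl}\in\Xi(w_l(y_j)+v_{jl})$. Substituting into the expression for $v_{j0}$ gives

$$\partial_j\Psi+\Gamma\Big(Q'(y_j)+\frac1K\sum_lh_l\xi_{jl}\Big)=\frac\Gamma{\gamma K}\Big(\sqrt Kv_{j0}+\sum_lh_lv_{jl}\Big)-\frac{\Gamma\xi_{j0}}{\sqrt K}.$$

Since $\Gamma/800\ge\beta$, Lemma 13 provides a wall force $\tau$ with

$$|\partial_j\Psi+\tau_j|\le2\Gamma\ell+\frac{202\,\Gamma}{\gamma\sqrt K}\|v_{j\cdot}\|.$$

Over the $D$ coordinates of one stage, the first term has norm $\sqrt k/30$. Under the hypothesis of Lemma 12, we conclude that

$$\operatorname{crit}\ge\eta/6060.\tag{8}$$

**Initial suboptimality.** For scalar $y$, let

$$U(y)=Q(y)+\frac1{\gamma K}\sum_l\min_z\big\{\tfrac12(z-w_l(y))^2+\gamma\varphi(z)\big\}.$$

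This function is locally Lipschitz. Almost everywhere, $U'=Q'+\frac1K\sum_lh_l\xi_l$ for some $\xi_l\in\Xi(w_l(y))$. Integrating Lemma 13 gives

$$\Gamma\big(U(y)-U(0)\big)\ge\frac\Gamma{1600}(y-\operatorname{clip}y)^2-|y|.$$

We have $\hat F\ge\gamma K[\sum_jU(y_j)+\Psi(y)/\Gamma]$, with equality at the starting point. Moreover, $\Psi(y)\ge-\|y\|_1-19\|y\|^2$ and $\Psi(0)=\beta k(T+1)/2$. Minimizing coordinatewise shows that the initial suboptimality of the block is at most

$$C\gamma KkT/\Gamma=C\eta^2\Gamma T/\gamma.\tag{9}$$

**The finite sum.** Let $F$ be the sum of $R$ independent blocks on disjoint variables. Assign $M$ components to each block, leaving any remainder unassigned. Every component contains the first sum in (7) for all blocks. The $i$th component assigned to a block also contains

$$\frac NM\gamma K\Big[\sum_jQ(y_j)+\frac{\Psi_i(y)}\Gamma\Big].$$

The average of the components is the quadratic part of $F$.

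By (3), $\|\nabla^2\Psi_i\|\le\beta B+38\sqrt M\le\Gamma/800$. So the Hessian of the bracket with respect to $y$ lies between $I/800$ and $I/200$. The shared sum is $2$-smooth, because $\sum_lh_l^2\le K$. Every component is therefore a convex, $3$-smooth quadratic.

Each component is bounded below by a constant independent of the random data. Subtracting that constant makes it a least-squares function. A call can be simulated by at most one query, of the kind in Lemma 11, to a single block.

**The gap of an unsolved block.** Let $x$ now denote all the variables of a block, and suppose it satisfies (4). Take $w$ and the maximizer $x^+$ attaining its gap, and put $s=\|x^+-x\|$. Strong concavity gives $\operatorname{gap}\ge3s^2/2$. Also

$$0=\nabla f(x)+3(x^+-x)+\gamma\xi^+-w\quad\text{for some }\xi^+\in\partial\|x^+\|_1.$$

Define $\tilde x_j=x_j^+$ if $|x_j|<1/2$, and $\tilde x_j=x_j$ otherwise. If $|x_j^+-x_j|<1/2$, then $\gamma\xi_j^+-w_j\in\gamma\,\partial\varphi(\tilde x_j)$. Otherwise its distance to that set is at most $3\gamma\le|x_j^+-x_j|$. Hence $\operatorname{crit}(\tilde x)\le7s$.

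If $s\le\sqrt{Kk}/16$, the chain coordinates of $\tilde x$ and $x$ differ by at most $\sqrt k/16$ in norm. Then $\tilde x$ satisfies the hypothesis of Lemma 12, and (8) gives $7s\ge\eta/6060$. If instead $s>\sqrt{Kk}/16$, then $s\ge\eta/16$. In either case, the block contributes at least $\eta^2/C$ to the gap.

**Counting calls.** Let $m=\lceil M/B\rceil$, and suppose the algorithm makes fewer than $RTm/2$ calls. At least half of the blocks receive fewer than $Tm$ queries.

Apply Lemma 11 to each block, treating the other blocks as private randomness and halting before its $Tm$th query. For large $k$, with probability at least $3/4$, condition (3) holds in every block and (4) holds in every block that received fewer than $Tm$ queries. By averaging, the algorithm has gap at least $R\eta^2/C$, with probability at least $3/4$, on some fixed instance satisfying (3).

By (9), the ratio of the initial suboptimality to this gap bound is at most $C\Gamma T/\gamma\le C_1TN/n$, for an absolute constant $C_1$. Choose

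$$T=\lfloor n\Lambda/(8C_1N)\rfloor,$$

which is at least $1$ for small $c$. Replace $F$ by $\frac L3\theta^2F(\cdot/\theta)$, and choose $\theta$ so that the gap bound becomes $8\varepsilon^2/L$. The components are now $L$-smooth, the initial suboptimality is at most $\Delta$, and $\lambda/\theta=Ln^2/N$. Finally,

$$RTm/2\ge NT/(4B)>cn\Lambda$$

for small $c$. ∎

## G. Proof of Theorem 9

Use the block (7) with $M=1$, the corresponding absolute constants $\Gamma$ and $\ell$, and $\gamma=\ell/2$. Lemma 13 applies to every $\mu$, since $\omega\le1$.

Take $N$ independent blocks, and let $f_i$ be $N$ times the whole quadratic part of block $i$. Up to additive constants, these are least-squares functions. Their average smoothness constant is at most $3\sqrt N$.

With fewer than $NT/2$ calls, at least half of the blocks receive fewer than $T$ queries. For large $k$, Lemma 11 and (8) give $\operatorname{crit}^2\ge N\eta^2/C$ with probability at least $3/4$, on some fixed instance. By (9), the initial suboptimality is at most $CN\eta^2T$.

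Rescale so that the average smoothness bound is $L$ and the criticality bound is $4\varepsilon$. The initial suboptimality is then at most $C_2\sqrt N\,T\varepsilon^2/L$, for an absolute constant $C_2$. Take $T=\lfloor\Lambda/(C_2\sqrt N)\rfloor$. ∎

## H. Proof of Corollary 10

In (i)–(iii), every $n$ used below is at least a constant multiple of $N^{1/3}$. The assumptions therefore give $n\ge1$ and $n\Lambda\ge N/c$, and the additive $N$ in Theorem 6 is absorbed.

(i) We have $\omega\le1$ and $\kappa(n)\le n$. Apply Theorem 8 with a small multiple of $N^{1/3}$, and Theorem 6 with $n=\lceil N^{1/2}\rceil$.

(ii) Here $\omega(1/n)\le1/J+1/n$ and $\kappa(n)\le\min\{4J,n\}$. Apply both theorems with $n$ of order $\min\{(JN)^{1/3},N^{1/2}\}$.

(iii) Regularity gives $\omega(1/n)\le An^{-\alpha}$. To bound $\kappa$, let $\bar\mu$ be the sum of $\mu$ and its reflection, and split an interval into $n$ cells of length $\ell$. If $\ell>1$, at most ten cells meet $Z$.

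If $\ell\le1$, tripling a cell that meets $Z$ gives an interval of $\bar\mu$-mass at least $\ell^\alpha/A$. These intervals overlap at most four times, and their union has mass at most $CA(n\ell)^\alpha$. Thus $\kappa(n)\le CA^2n^\alpha$. Apply both theorems with $n$ of order $N^{1/(3-\alpha)}$.

(iv) Here $\omega(1/n)\le1/n$ and $r_2$ is $\gamma$-smooth. Apply Theorem 8 with $n=\sqrt{N\gamma/L}$, and Theorem 7. ∎
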